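# On the Non-Parametric Error Bound for Successive Rejects: A Short Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier, Garivier and Stoltz (2023) bound the error probability of the successive-rejects strategy in terms of infima of Kullback–Leibler divergences, both for arbitrary distributions over $[0,1]$ and for exponential families. Their proof combines a discretization argument with a duality lemma. We prove this main result, in its full generality and in a finite-budget form, in about one page and with neither tool. Following an idea of Csiszár (1984), we condition on the event that two sample averages are in the wrong order. The conditional laws of the rewards then satisfy the constraints in the infima, and Jensen's inequality concludes. The same inequality gives their companion lower bound for these two models. For arbitrary normal models, we show by an example that the lower bound needs a small correction, and we prove the corrected statement.

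## 1. Introduction and short literature review

A model $\mathcal D$ is a set of probability distributions $\nu$ on $\mathbb R$, each with a finite expectation $\mathrm E(\nu)$. A bandit problem $\underline\nu=(\nu_1,\dots,\nu_K)$ assigns an element of $\mathcal D$ to each of $K\ge2$ arms, and we write $\mu_a=\mathrm E(\nu_a)$. In rounds $t=1,\dots,T$, a strategy chooses an arm $A_t$ and sees a reward $R_t$ with law $\nu_{A_t}$. It then names an arm $I_T$. We assume that exactly one arm $a^\star$, with law $\nu^\star$, has the largest expectation $\mu^\star$. The question is how fast $\mathbb P(I_T\ne a^\star)$ decays with $T$.

**Earlier approaches.** Audibert, Bubeck and Munos (2010) introduced the successive-rejects strategy and bounded its error in terms of the gaps $\mu^\star-\mu_a$. Barrier, Garivier and Stoltz (2023), referred to as BGS below, replaced the gaps by information-theoretic quantities suited to non-parametric models. Wang, Tzeng and Proutiere (2023) improved the BGS exponent for exponential families, through a large-deviation theorem for adaptive sampling. Khair and Komiyama (2026) give a short finite-budget analysis for sub-Gaussian rewards, whose exponent is again based on gaps.

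The device used here is due to Csiszár (1984), who bounded the probability that an empirical measure lies in a convex set by conditioning on that event. Balsubramani (2020) gives a recent account. Our contribution is to observe that this device replaces all the analytic work behind the BGS upper bound.

**Content and outline.** Section 2 states the main theorem and compares the available proofs. Section 3 proves it completely. Section 4 treats the companion lower bound, with details in the appendices. No result of BGS is used in any proof.

## 2. Overview of the result and comparison with earlier proofs

### 2.1. The key quantities

For $\nu\in\mathcal D$ and $x\in\mathbb R$, let
$$
\mathcal L_{\inf}^{\le}(x,\nu)=\inf\bigl\{\mathrm{KL}(\zeta,\nu):\ \zeta\in\mathcal D,\ \mathrm E(\zeta)\le x\bigr\},
$$
with $\inf\emptyset=+\infty$. Define $\mathcal L_{\inf}^{<}$, $\mathcal L_{\inf}^{\ge}$ and $\mathcal L_{\inf}^{>}$ by changing the inequality in the constraint. Let also
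$$
\phi_\nu(s)=\ln\int e^{sy}\,d\nu(y)\in(-\infty,+\infty],
\qquad
\phi^\star_\nu(x)=\sup_{s\in\mathbb R}\bigl\{sx-\phi_\nu(s)\bigr\}.
$$
For $\nu',\nu\in\mathcal D$ with expectations $\mu'<\mu$, the two exponents of BGS are
$$
\begin{aligned}
\mathcal L(\nu',\nu)&=\inf_{x\in[\mu',\mu]}\bigl\{\mathcal L_{\inf}^{\ge}(x,\nu')+\mathcal L_{\inf}^{\le}(x,\nu)\bigr\},\\
\Phi(\nu',\nu)&=\inf_{x\in[\mu',\mu]}\bigl\{\phi^\star_{\nu'}(x)+\phi^\star_\nu(x)\bigr\}.
\end{aligned}
$$

Two models play a special role. The first is the set $\mathcal P[0,1]$ of all distributions over $[0,1]$. The second is any canonical one-parameter exponential family $\mathcal D_{\exp}$. Its members have densities $y\mapsto e^{\theta y-b(\theta)}$ with respect to a common measure, where $\theta$ ranges over an open interval. Their expectation $b'(\theta)$ is continuous and increasing in $\theta$.

### 2.2. The main theorem

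A successive-rejects strategy is given by integers $1\le n_1\le\dots\le n_{K-1}$, fixed in advance and compatible with the budget $T$.

> **Successive rejects.** In phase $r=1,\dots,K-1$, pull each remaining arm until it has produced $n_r$ rewards in total. Then discard one remaining arm with the smallest average reward, breaking ties arbitrarily. Recommend the last arm left.

Set $\overline{\ln}\,K=\frac12+\sum_{k=2}^K\frac1k$. The *standard schedule*, with the rounding used by BGS, is
$$
n_r=\Bigl\lfloor\frac{T}{K\,\overline{\ln}\,K}\Bigr\rfloor+\sum_{i=2}^r\Bigl\lfloor\frac{T}{(K-i+1)(K-i+2)\,\overline{\ln}\,K}\Bigr\rfloor .
$$
Without the rounding the sum telescopes, so
$$
\frac{n_r}{T}\longrightarrow\frac1{(K-r+1)\,\overline{\ln}\,K}\qquad\text{as }T\to\infty. \tag{1}
$$

We treat three settings together and denote the exponent by $C$:

- **(a)** $\mathcal D=\mathcal P[0,1]$ and $C=\mathcal L$;
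- **(b)** $\mathcal D=\mathcal D_{\exp}$ and $C=\mathcal L$;
- **(c)** $\mathcal D$ is any model and $C=\Phi$.

**Theorem 1.** *In any of these settings, let $\underline\nu$ be a bandit problem with a unique optimal arm. For $1\le r\le K-1$, let $\mathcal A_r$ be a set of $r$ suboptimal arms. Every successive-rejects strategy satisfies*
$$
\mathbb P(I_T\ne a^\star)\le\sum_{r=1}^{K-1}\sum_{a\in\mathcal A_r}\exp\bigl(-n_r\,C(\nu_a,\nu^\star)\bigr). \tag{2}
$$
*If $n_r/T\to\gamma_r>0$ for every $r$, then*
$$
\limsup_{T\to\infty}\frac1T\ln\mathbb P(I_T\ne a^\star)\le-\min_{1\le r\le K-1}\ \gamma_r\min_{a\in\mathcal A_r}C(\nu_a,\nu^\star). \tag{3}
$$
*Finally, take any numbers $c_a\le C(\nu_a,\nu^\star)$ and list the suboptimal arms as $\sigma_2,\dots,\sigma_K$ in non-decreasing order of $c_a$. The standard schedule satisfies*
$$
\limsup_{T\to\infty}\frac1T\ln\mathbb P(I_T\ne a^\star)\le-\frac1{\overline{\ln}\,K}\,\min_{2\le k\le K}\frac{c_{\sigma_k}}{k}. \tag{4}
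$$

The first main result of BGS (their display (3)) is our (4) in settings (a) and (b), with $c_a=\mathcal L(\nu_a,\nu^\star)$. The theorem and the corollary of their Section 3.1 are our (3) and (4) in setting (c).

### 2.3. Comparison with earlier proofs

The reduction to pairs of arms is due to Audibert et al. (2010). It takes a few lines, and we keep it. The work lies in bounding the probability that two sample averages are in the wrong order.

**The proof of BGS.** It has two stages.

1. The probability is bounded in terms of $\Phi$. This uses Cramér–Chernoff bounds on a grid, a sequence of finer grids, the extraction of a convergent subsequence, and lower semicontinuity (their Appendices B.1–B.2).
2. The identity $\Phi=\mathcal L$ is established. For $\mathcal P[0,1]$, this uses the differentiability of $\phi_\nu$, the limit of $\phi_\nu'$ at $-\infty$, the existence of an optimal exponential tilt, and three cases depending on the end of the support (their Appendices A.2 and C.1–C.2). Exponential families are handled separately (their Appendix C.3).

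Both stages disappear below. In particular, the identity $\Phi=\mathcal L$ is never needed.

**Large-deviation proofs.** Glynn and Juneja (2004) obtain exponents of the form $\Phi$ for static allocations from the Gärtner–Ellis theorem, under regularity assumptions. Wang et al. (2023) work with exponential families. Their general theorem rests on a slicing of the set of allocations, Hölder's inequality, and an exponential-moment estimate for empirical divergences. On $\mathcal P[0,1]$, a bound in terms of $\Phi$ still leaves the second stage to be done.

**The textbook shortcut.** One can avoid the grid by applying Chernoff's bound to the difference of the two averages. This gives the exponent $\sup_{s\ge0}\{-\phi_\nu(-s)-\phi_{\nu'}(s)\}$. It is immediate that this exponent is at most $\Phi$, but the theorem needs it to be at least $\Phi$, or at least $\mathcal L$. That takes a minimax theorem, or an optimal tilt together with a treatment of the cases where none exists. Conditioning requires no optimizer, because it directly supplies distributions that satisfy the constraints.

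## 3. Upper bound: successive rejects, analyzed by conditioning

### 3.1. Two averages in the wrong order

**Lemma 2.** *In any of the settings (a)–(c), let $\nu,\nu'\in\mathcal D$ have expectations $\mu>\mu'$. Let $X_1,\dots,X_n\sim\nu$ and $Y_1,\dots,Y_n\sim\nu'$ be independent, with averages $\overline X$ and $\overline Y$. Then*
$$
\mathbb P\bigl(\overline X\le\overline Y\bigr)\le\exp\bigl(-n\,C(\nu',\nu)\bigr).
$$

**Proof.** Let $B=\{\overline X\le\overline Y\}$ and $p=\mathbb P(B)$. We may assume $p>0$. By symmetry, conditionally on $B$, all the $X_i$ have the same law $\zeta$ and all the $Y_i$ have the same law $\zeta'$. Since $\zeta\le\nu/p$ and $\zeta'\le\nu'/p$, these laws have finite expectations and bounded densities with respect to $\nu$ and $\nu'$.

*Step 1: the conditional expectations are in the wrong order.* By the definition of $B$,
$$
\mathrm E(\zeta)=\mathbb E[\overline X\mid B]\le\mathbb E[\overline Y\mid B]=\mathrm E(\zeta').
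$$
Keeping only the values below a threshold cannot raise a mean: $\mathbb E\bigl[(\overline X-\mu)\mathbf 1_{\{\overline X\le y\}}\bigr]\le0$ for every $y$. Integrating over the law of the independent variable $\overline Y$ gives $\mathrm E(\zeta)\le\mu$. Likewise $\mathrm E(\zeta')\ge\mu'$. Hence $x=\max\{\mathrm E(\zeta),\mu'\}$ satisfies
$$
\mu'\le x\le\mu\qquad\text{and}\qquad \mathrm E(\zeta)\le x\le\mathrm E(\zeta'). \tag{5}
$$

*Step 2: Jensen's inequality.* Let $f\in L^1(\zeta)$ and $g\in L^1(\zeta')$, with values in $[-\infty,\infty)$, satisfy $\int e^f d\nu=\int e^g d\nu'=1$. Put $Z=\sum_{i=1}^n\bigl(f(X_i)+g(Y_i)\bigr)$. By independence, and then by Jensen's inequality given $B$,
$$
1=\mathbb E\bigl[e^Z\bigr]\ge p\,\mathbb E\bigl[e^Z\mid B\bigr]\ge p\,e^{\mathbb E[Z\mid B]},
$$
that is,
$$
\frac1n\ln\frac1p\ \ge\ \int f\,d\zeta+\int g\,d\zeta'. \tag{6}
$$

*Step 3: the choice of $f$ and $g$.*

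(a) Take $f=\ln(d\zeta/d\nu)$ and $g=\ln(d\zeta'/d\nu')$. They are integrable because $u\ln u$ is bounded on $[0,1/p]$. The right side of (6) is $\mathrm{KL}(\zeta,\nu)+\mathrm{KL}(\zeta',\nu')$. As $\zeta,\zeta'\in\mathcal P[0,1]$, this is at least $\mathcal L(\nu',\nu)$ by (5).

(b) Let $\xi\in\mathcal D_{\exp}$ have expectation $x$, and take $f=\ln(d\xi/d\nu)$ and $g=\ln(d\xi/d\nu')$. Both are affine. Since $\mu'\le x\le\mu$, the function $f$ is non-increasing and $g$ is non-decreasing. By (5), the right side of (6) is at least
$$
f(x)+g(x)=\mathrm{KL}(\xi,\nu)+\mathrm{KL}(\xi,\nu')\ge\mathcal L(\nu',\nu).
$$

(c) Take $f(y)=sy-\phi_\nu(s)$ and $g(y)=ty-\phi_{\nu'}(t)$, where $s\le0\le t$ and $\phi_\nu(s),\phi_{\nu'}(t)$ are finite. By (5), the right side of (6) is at least
$$
\bigl(sx-\phi_\nu(s)\bigr)+\bigl(tx-\phi_{\nu'}(t)\bigr).
$$
The supremum over such $s,t$ is $\phi^\star_\nu(x)+\phi^\star_{\nu'}(x)\ge\Phi(\nu',\nu)$. Indeed, the sign restrictions lose nothing. For $s>0$, Jensen's inequality gives $sx-\phi_\nu(s)\le s(x-\mu)\le0$, and $0$ is the value at $s=0$. The case $t<0$ is symmetric. ∎

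In setting (a), inequality (6) is a two-sample form of Csiszár's (1984) bound.

### 3.2. Proof of Theorem 1

As usual (Lattimore and Szepesvári, 2020, Section 4.6), draw in advance an independent i.i.d. sequence with law $\nu_a$ for each arm $a$, and let the $i$-th pull of that arm reveal the $i$-th term.

Suppose that $a^\star$ is discarded in phase $r$. Only $r-1$ arms were discarded earlier, so some $a\in\mathcal A_r$ is still present. The average of the first $n_r$ terms for $a^\star$ is then at most the corresponding average for $a$. A union bound over $(r,a)$ and Lemma 2 give (2).

The number of terms in (2) does not depend on $T$, which gives (3). For (4), apply (3) with $\mathcal A_r=\{\sigma_k,\dots,\sigma_K\}$, where $k=K-r+1$. Then $\gamma_r=1/(k\,\overline{\ln}\,K)$ by (1), and $C(\nu_a,\nu^\star)\ge c_{\sigma_k}$ for all $a\in\mathcal A_r$. ∎

The proof of the main theorem is now complete.

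### 3.3. Re-derivation of the bound of Wang et al. (2023)

The same argument can compare the best arm with all remaining arms at once. In setting (a) or (b), for a set $S\ni a^\star$ of at least two arms, let
$$
\Gamma(S)=\inf\Bigl\{\sum_{a\in S}\mathrm{KL}(\xi_a,\nu_a):\ \xi_a\in\mathcal D\text{ and }\mathrm E(\xi_{a^\star})\le\mathrm E(\xi_a)\text{ for all }a\in S\Bigr\}.
$$

**Proposition 3.** *In settings (a) and (b), with a sum over all such sets $S$,*
$$
\mathbb P(I_T\ne a^\star)\le\sum_S\exp\bigl(-n_{K+1-|S|}\,\Gamma(S)\bigr).
$$

**Proof.** Let $B$ be the event that $a^\star$ has a smallest $n$-sample average in $S$. By a union bound over the set of arms present when $a^\star$ is discarded, it suffices to show that $\mathbb P(B)\le e^{-n\Gamma(S)}$.

Assume $\mathbb P(B)>0$, and let $\zeta_a$ be the law of the first reward of arm $a$ given $B$. Then $\mathrm E(\zeta_{a^\star})\le\mathrm E(\zeta_a)$ for $a\in S$. Step 2, with one function $f_a=\ln(d\xi_a/d\nu_a)$ per arm, gives $-\frac1n\ln\mathbb P(B)\ge\sum_{a\in S}\int f_a\,d\zeta_a$.

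In setting (a), take $\xi_a=\zeta_a$. In setting (b), let $x_a$ be the point of $[\min_b\mu_b,\mu^\star]$ nearest to $\mathrm E(\zeta_a)$, and let $\xi_a\in\mathcal D_{\exp}$ have expectation $x_a$. Then $x_{a^\star}\le x_a$. Also, $x_a$ lies between $\mu_a$ and $\mathrm E(\zeta_a)$, and the slope of $f_a$ has the sign of $x_a-\mu_a$. Thus $\int f_a\,d\zeta_a\ge f_a(x_a)=\mathrm{KL}(\xi_a,\nu_a)$. In both settings the sum is at least $\Gamma(S)$. ∎

With (1), setting (b) recovers the error exponent in Theorem 2 of Wang et al. (2023). Setting (a) is its non-parametric counterpart.

## 4. Lower bound

The second main result of BGS already has a short proof, and we claim less here. We keep their alternative problems and use the inequality of Step 2 for the change of measure. The simplification is that the hypotheses for $\mathcal P[0,1]$ are checked without duality. We also correct the statement for general models.

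### 4.1. Restrictions on strategies and models

The following notions come from BGS. A problem is *generic* if its expectations are distinct. We then write $\mu_{(1)}>\dots>\mu_{(K)}$, and denote by $\nu_{(i)}$ the law of the arm of rank $i$.

- A sequence of strategies indexed by $T$ is *consistent* if its error probability tends to $0$ on every generic problem.
- It is *monotonous* if, on every generic problem and for every $i$, the expected number of pulls of the arm of rank $i$ is at most $T/i+o(T)$.
- A model is *normal* if, for all $\nu\in\mathcal D$, $x\ge\mathrm E(\nu)$ and $\varepsilon>0$, the extra constraint $\mathrm E(\zeta)<x+\varepsilon$ does not change the infimum $\mathcal L_{\inf}^>(x,\nu)$.

### 4.2. Statement, with a correction for ties

Given $\underline\nu$, let $\widetilde{\mathcal L}(x)$ be the infimum $\mathcal L_{\inf}^<(x,\nu^\star)$ taken under the extra constraint $\mathrm E(\zeta)\notin\{\mu_1,\dots,\mu_K\}$.

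**Theorem 4.** *Let a sequence of strategies be consistent and monotonous on a normal model. For every generic problem $\underline\nu$,*
$$
\liminf_{T\to\infty}\frac1T\ln\mathbb P_{\underline\nu}(I_T\ne a^\star)\ge-\min_{2\le j\le k\le K}\ \inf_{x\in[\mu_{(j)},\mu_{(j-1)})}\left\{\frac{\mathcal L_{\inf}^>(x,\nu_{(k)})}{j-1}+\frac{\widetilde{\mathcal L}(x)}{j}\right\}. \tag{7}
$$
*All convex models, including $\mathcal P[0,1]$, and all models $\mathcal D_{\exp}$ are normal and satisfy $\widetilde{\mathcal L}(x)=\mathcal L_{\inf}^<(x,\nu^\star)$ for $x<\mu^\star$.*

The proof is in Appendix A. For convex models and exponential families, (7) is exactly the bound in Section 4.3 of BGS.

BGS state the bound with $\mathcal L_{\inf}^<(x,\nu^\star)$ for every normal model. However, the assumptions on strategies concern only generic problems, and an alternative problem may contain a tie. Appendix B gives an artificial normal model in which the uncorrected statement fails for this reason.

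## References

- J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.
- A. Balsubramani. Sharp finite-sample concentration of independent variables. arXiv:2008.13293, 2020.
- A. Barrier, A. Garivier and G. Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. *ALT*, PMLR 201:136–181, 2023. arXiv:2210.00895.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12(3):768–793, 1984.
- P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.
- M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.
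- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- P.-A. Wang, R.-C. Tzeng and A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*, 2023. arXiv:2312.12137.

## Content of the appendices

Both appendices concern the lower bound only.

- Appendix A proves Theorem 4.
- Appendix B shows that the correction for ties cannot be dropped.

## Appendix A. Proof of Theorem 4

### A.1. The bound (7)

Label the arms so that $\mu_1>\dots>\mu_K$, and fix $j,k,x$ as in (7). Choose $\zeta,\zeta'\in\mathcal D$ with $\mathrm{KL}(\zeta,\nu_1)$ and $\mathrm{KL}(\zeta',\nu_k)$ finite, and with
$$
\mathrm E(\zeta)<x<\mathrm E(\zeta')<\mu_{j-1},\qquad \mathrm E(\zeta)\notin\{\mu_1,\dots,\mu_K\}.
$$
If there is no such pair, then by normality the expression in braces in (7) is infinite, and there is nothing to prove for this triple.

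Let $\underline\lambda$ be $\underline\nu$ with $\nu_1$ replaced by $\zeta$ and $\nu_k$ replaced by $\zeta'$. This problem is generic. In it, arm $k$ has rank $j-1$ and arm $1$ has rank at least $j$. For $B=\{I_T\ne1\}$, consistency therefore gives $q_T=\mathbb P_{\underline\lambda}(B)\to1$.

On the history up to time $T$, including any internal randomization, $\mathbb P_{\underline\lambda}$ has density $e^W$ with respect to $\mathbb P_{\underline\nu}$, where
$$
W=\sum_{t=1}^T\ln\frac{d\lambda_{A_t}}{d\nu_{A_t}}(R_t).
$$
Under $\mathbb P_{\underline\lambda}$, the $t$-th term is integrable and has mean $\mathrm{KL}(\lambda_{A_t},\nu_{A_t})$ given $A_t$. Since the strategies are monotonous,
$$
\limsup_{T\to\infty}\frac{\mathbb E_{\underline\lambda}[W]}T\le\frac{\mathrm{KL}(\zeta',\nu_k)}{j-1}+\frac{\mathrm{KL}(\zeta,\nu_1)}{j}. \tag{8}
$$

We have $W\mathbf 1_B\le W+e^{-W}$ and $\mathbb E_{\underline\lambda}[e^{-W}]\le1$. Jensen's inequality given $B$, used as in Kaufmann et al. (2016), then yields for large $T$
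$$
\mathbb P_{\underline\nu}(B)\ge\mathbb E_{\underline\lambda}\bigl[e^{-W}\mathbf 1_B\bigr]\ge q_T\,e^{-\mathbb E_{\underline\lambda}[W\mid B]}\ge q_T\exp\Bigl(-\frac{\mathbb E_{\underline\lambda}[W]+1}{q_T}\Bigr).
$$
So the left side of (7) is at least minus the right side of (8).

The infimum of $\mathrm{KL}(\zeta,\nu_1)$ over the admissible $\zeta$ is $\widetilde{\mathcal L}(x)$. Since $x\ge\mu_k$, normality with $\varepsilon=\mu_{j-1}-x$ shows that the infimum of $\mathrm{KL}(\zeta',\nu_k)$ is $\mathcal L_{\inf}^>(x,\nu_k)$. Optimizing over $j,k,x$ gives (7).

### A.2. Convex models and exponential families

These models have the following property. If $\zeta,\nu\in\mathcal D$ and $m$ lies between their expectations, then some $\xi\in\mathcal D$ satisfies
$$
\mathrm E(\xi)=m\qquad\text{and}\qquad\mathrm{KL}(\xi,\nu)\le\mathrm{KL}(\zeta,\nu).
$$
In a convex model, take a mixture of $\zeta$ and $\nu$ and use the convexity of $\mathrm{KL}(\cdot,\nu)$. In $\mathcal D_{\exp}$, take the member with expectation $m$. The function $f=\ln(d\xi/d\nu)$ is affine and its slope has the sign of $m-\mathrm E(\nu)$, so
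$$
\mathrm{KL}(\zeta,\nu)=\mathrm{KL}(\zeta,\xi)+f\bigl(\mathrm E(\zeta)\bigr)\ge f(m)=\mathrm{KL}(\xi,\nu).
$$

When $\mathrm E(\zeta)>x\ge\mathrm E(\nu)$, choose $m$ slightly above $x$. This proves normality. When $\nu=\nu^\star$ and $\mathrm E(\zeta)<x<\mu^\star$, choose $m\in(\mathrm E(\zeta),x)$ outside $\{\mu_1,\dots,\mu_K\}$. This proves $\widetilde{\mathcal L}(x)=\mathcal L_{\inf}^<(x,\nu^\star)$. ∎

## Appendix B. A normal model in which ties matter

Let $K=3$, let $\rho$ be the uniform distribution on $\{-2,2\}$, and set
$$
\mathcal D=\bigl\{\mathrm{Ber}(1/2),\ \delta_0,\ \rho\bigr\}\cup\bigl\{\mathcal N(m,1):0<m<1/2\bigr\}.
$$

*The model is normal.* If $\nu$ is one of the three discrete laws, no element of $\mathcal D$ with a larger expectation is absolutely continuous with respect to $\nu$. Both infima in the definition are then infinite. If $\nu=\mathcal N(m,1)$, only the laws $\mathcal N(m',1)$ have a finite divergence, and $(m'-m)^2/2$ is increasing for $m'\ge m$.

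*The strategy.* Pull the three arms in turn, which is monotonous. For $T\ge3$, let $G$ be the event that the first reward of arm 1 lies in $\{0,1\}$ and the first reward of arm 3 lies in $\{-2,2\}$. On $G$, recommend arm 1. Otherwise, recommend an arm with the largest average.

*The strategy is consistent.* On a generic problem, $G$ has probability $0$ or $1$. In the first case, the law of large numbers applies. In the second case, arm 3 has law $\rho$ and expectation $0$, so genericity rules out $\delta_0$ for arm 1. Arm 1 therefore has law $\mathrm{Ber}(1/2)$ and is optimal.

*The uncorrected bound fails.* On the generic problem $\underline\nu=\bigl(\mathrm{Ber}(1/2),\mathcal N(1/4,1),\rho\bigr)$, the error probability is $0$ for all $T\ge3$. The left side of (7) is thus $-\infty$. For $j=k=2$ and $x=1/4$, however,
$$
\mathcal L_{\inf}^>(x,\nu_2)=0,\qquad \mathcal L_{\inf}^<(x,\nu_1)=\mathrm{KL}\bigl(\delta_0,\mathrm{Ber}(1/2)\bigr)=\ln2 .
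$$
With $\mathcal L_{\inf}^<(x,\nu^\star)$ in place of $\widetilde{\mathcal L}(x)$, the right side of (7) would be at least $-(\ln 2)/2$, a contradiction.
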